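# Synchronisation to a limit cycle with the least stored energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that drives the van der Pol oscillator to its limit cycle must pay for the work as it goes. We ask how little energy it can start with, which amounts to minimising the peak of the running work. Storage is assumed lossless and the force unbounded, and no part of the phase plane is excluded. For every damping constant $\mu$ and every initial state, we determine the shape of the fastest protocols with a given store, which are limits of smooth drivings. For initial positions $|x_0|\le1$, the fastest protocol is unique and obeys a switching rule. Every state other than the equilibrium can be synchronised in finite time with an empty store. From rest at the origin, the least store for a connection time $t_f$ is exactly $M(\mu)e^{-2\mu t_f}$ once $t_f$ exceeds a threshold, and we find $M$ explicitly in the limits of small and large damping. The shape, the switching rule and the exponential law extend to Liénard oscillators under monotonicity and convexity assumptions.

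> **Shortcuts are usually priced by their net work. A self-oscillator, however, contains a power source, so the controller may be refunded more than it spends. What cannot be avoided is the advance payment: the energy must be available when it is needed. We take this advance as the cost of reaching the limit cycle. It obeys speed limits that hold for all trajectories, and its optimisation has a simple outcome. From a small initial energy at the origin, the oscillator is first made to rattle in place, which multiplies its energy at the largest possible rate. It is then released, and one elastic bounce puts it exactly on the limit cycle.**

## I. Introduction

Self-sustained oscillators feed on an internal energy source and settle on a limit cycle [1,2]. Left alone, they only approach it asymptotically. Impens and Guéry-Odelin [3] shortened this relaxation for the van der Pol oscillator with an external force, in the spirit of swift state-to-state transformations [4].

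The energetics of such shortcuts was studied by Ríos-Monje, Plata, Guéry-Odelin and Prados [5]. For trajectories confined to the dissipative region $|x|\ge1$, they minimised the non-conservative work and obtained a speed limit, with a cost proportional to $1/t_f$. The same authors later addressed minimum time under a bounded force, combining the maximum principle with numerical integration [6].

The confinement in Ref. [5] is essential. Friction is negative in the active region $|x|<1$, and fast oscillations there make the net work as negative as one wishes. A related divergence occurs in non-reciprocal systems [7]. The net work therefore sets no limit on general protocols, and in particular none on the start-up of an oscillator from a small amplitude.

Fast oscillations require kinetic energy, which has to be supplied before it is recovered. This leads to the question of the present work: *how much energy must the controller hold initially in order to synchronise the oscillator in a time $t_f$?*

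The constraint that an actuator never spends more than it has stored comes from regenerative and self-powered control [8,9], and also appears for energy-limited vehicles [10]. Bounds on the growth rates of linear active networks are classical [11]. Our tools include Young's chattering controls [12] and Pontryagin's principle [13]. We know of no earlier treatment of this constraint with a limit cycle as the target. In contrast with Ref. [5], we optimise over all trajectories, and no step relies on numerical integration.

Section II defines the problem. Section III A reduces it to a planar minimum time problem, and Sec. III B finds the shape of its solutions. The active and dissipative stages are analysed in Secs. III C and III D. The minimum cost is obtained in Sec. III E, and a jump of the optimal endpoint in Sec. III F. Section IV treats the Liénard equation and inelastic bounces, and Sec. V concludes. Two appendices complete the proofs.

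## II. Model

The driven van der Pol equation is
$$\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad h=x^2-1,\quad V=x^2/2, \tag{1}$$
with $\mu>0$. We keep the symbols $h$ and $V$ with Sec. IV in mind. The energy is $E=\dot x^2/2+V(x)$, and the initial state $(x_0,v_0)$ has energy $E_0$. The work done up to time $t$ is
$$W(t)=\int_0^tF\dot x\,dt'=E(t)-E_0+\mu\int_0^th(x)\dot x^2dt'. \tag{2}$$

The controller draws on a lossless battery of unlimited capacity and initial charge $B$. The remaining charge $B-W(t)$ must never be negative. Our cost is therefore
$$B^{\min}=\inf_F\ \max_{0\le t\le t_f}W(t). \tag{3}$$
The infimum runs over the bounded measurable forces, with no prescribed bound, that leave the oscillator on the limit cycle at time $t_f>0$.

We use the following classical facts [2,14]. The limit cycle is unique, is symmetric under $(x,\dot x)\to(-x,-\dot x)$, and attracts every free trajectory except the equilibrium. Its amplitude $A$ exceeds $1$, and tends to $2$ both for $\mu\to0$ and for $\mu\to\infty$.

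At a distance $r\le A$ from the origin, let $\gamma(r)$ be the speed on the cycle when moving inwards, and $\gamma_+(r)$ the speed when moving outwards. The energy of the inbound branch satisfies
$$E_{\ell c}(r)\equiv\tfrac12\gamma^2+V,\qquad E_{\ell c}'=\mu h\gamma. \tag{4}$$
Hence its minimum is $E_{\ell c}(1)>V(1)$, and $E_{\ell c}(A)=V(A)$. The difference $\gamma_+^2-\gamma^2$ vanishes at $0$ and $A$ and has derivative $-2\mu h(\gamma+\gamma_+)$, so it is positive in between. At any position, the inbound branch is thus the cheaper one.

## III. Minimisation of the peak work

### A. Reduction to a minimum time problem

Let $Z=E+B-W$ be the joint energy of oscillator and battery, and put $r=|x|$, $s=|\dot x|$. Equation (2) and the battery constraint give
$$|\dot r|\le s\le u\equiv\sqrt{2[Z-V(r)]},\qquad \dot Z=-\mu h(r)s^2. \tag{5}$$
Here $u$ is the largest affordable speed, and $s=u$ means that the battery is empty. At the final time,
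$$r\le A,\qquad D\equiv Z-E_{\ell c}(r)\ge0. \tag{6}$$

A *protocol* will mean a Lipschitz function $r\ge0$ and a bounded measurable function $s$ that obey Eq. (5) almost everywhere. Jumps of the velocity represent impulsive forces. The case $s>|\dot r|$ represents *rattling*, the limit of very frequent elastic bounces. Once the target (6) is reached, a last impulse places the oscillator on the inbound branch.

Let $T(r_0,Z_0)$ be the least time needed to reach the target. Appendix A shows that this minimum is attained when finite, and that smooth forces reproduce any protocol with an arbitrarily small extra charge. Consequently,
$$B^{\min}=\min\{B\ge0:\ T(r_0,E_0+B)\le t_f\},\qquad r_0=|x_0|. \tag{7}$$

Two conclusions are immediate. First, Eq. (5) gives $\dot Z\le2\mu Z$, so every synchronising force obeys
$$E_0+B\ge E_{\ell c}(1)\,e^{-2\mu t_f}. \tag{8}$$

Second, $T$ is finite whenever $Z_0>0$. Indeed, free inward motion with $s=u$ reaches the origin, and rattling there with $s=u$ gives $\dot Z=2\mu Z$.

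In fact, any state other than the equilibrium can be synchronised in finite time by a piecewise smooth force with $W(t)\le0$ throughout. One first applies $F=-\dot x$ for a short time, which stores a positive charge. This charge then pays for the smooth approximation of a protocol that starts with an empty battery.

### B. Shape of the fastest protocols

Consider a fastest protocol with $0<T<\infty$, and call $r_f=r(T)$ its landing point. It has the following four properties.

**S1.** *The speed is positive almost everywhere.* Neither $r$ nor $Z$ changes while $s=0$, so these times could be removed by reparametrisation.

**S2.** *It consists of an inward leg with $\dot r=-s$, a stay at $r=0$, and an outward leg with $\dot r=s$, in this order. Any of them may be absent.*

Let $\sigma(t)=\int_0^ts\,dt'$ be the distance travelled, put $\ell=\sigma(T)$, and define
$$\hat r=\max\{r_0-\sigma,\ 0,\ r_f-\ell+\sigma\}.$$
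This path has the same endpoints as $r$, and satisfies $\hat r\le r$ and $|d\hat r/dt|\le s$. Both $h$ and $V$ increase with $r$, so $(\hat r,s)$ is a protocol, with $\hat Z\ge Z$.

If $r_0<A$ and $\hat r\not\equiv r$, then $\hat Z(T)>Z(T)$. The new protocol would reach the target before $T$, which is impossible.

If $r_0>A$, the target is reached as soon as $r=A$, because $Z\ge V(A)$ there. The new protocol does so at $\sigma=r_0-A$. Hence $\ell=r_0-A$, and there is only an inward leg.

**S3.** *The landing point is never $r_f=1$, and an outward leg always ends at $r_f<1$.*

Only $r_0<A$ needs discussion. Then $D<0$ before $T$, $D(T)=0$, and
$$\dot D=-\mu h\,(s^2+\gamma\dot r). \tag{9}$$
On an outward leg $D$ decreases for $r>1$, so the leg cannot end there.

If $r_f=1$, then $h(r_f)=0$ and Eq. (9) gives $D(T-\epsilon)=O(\epsilon^2)$. On the other hand, $Z$ can be raised by a small amount $\delta$ earlier on, with a delay $O(\delta)$. If the protocol visits $r<1$, we insert some rattling at a point with $r<1$ and $u>0$. Otherwise, we slow down its first half by a constant factor, which reduces the dissipation by that factor. Taking $\delta=-D(T-\epsilon)$, we land by time $T-\epsilon+O(\epsilon^2)<T$, a contradiction.

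**S4.** *In the active region the battery is empty, and the legs are free trajectories.*

Write $\eta=-\mu h>0$. Along the given path $r(\sigma)$ we have
$$dZ/d\sigma=\eta s\le\eta\sqrt{2(Z-V)}.$$
The maximal solution of the corresponding equality dominates $Z$. It defines a protocol along the same path, with speed at least $u$ at each $\sigma$. This protocol is strictly faster unless $s=u$ almost everywhere.

With $s=u$, Eq. (5) on a leg is Eq. (1) with $F=0$, provided that $u>0$. On the inward leg, $u$ strictly increases. On the outward leg, $d(u^2/2)/dr=\eta u-V'$, so a zero of $u$ at $r>0$ would make $u^2$ negative immediately afterwards. Finally, $u^2=2Z>0$ at $r=0$, and $u=\gamma>0$ at landing.

### C. Active stage: the switching rule

Suppose that $r_f<1$, as is necessarily the case for $r_0\le1$. In the active region, the only remaining choice is when to begin the outward leg.

In the plane $(r,u)$, and with $\sigma$ as parameter, outward and inward free motion are generated by
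$$X_\pm=\pm\partial_r+\left(\eta\mp V'/u\right)\partial_u,\qquad X_++X_-=2\eta\,\partial_u. \tag{10}$$
The boundary $u=\gamma(r)$ of the target is an orbit of $X_-$, so the inward leg never meets it. Outward flights cross it transversally, since $X_+(u-\gamma)=2\eta$ there.

Let $\Omega$ be the set of points with $0\le r<1$ and $0<u\le\gamma(r)$ whose outward flight meets the target at some $a<1$. Let $\Theta(r,u)$ be the duration of that flight. By transversality, $\Omega$ is relatively open and $\Theta$ is smooth. Moreover, $X_+\Theta=-1/u$.

Before turning outwards, the protocol follows its *approach curve*: an orbit of $X_-$, continued up the axis $r=0$. Once in $\Omega$, this curve stays there. Indeed, $Z$ increases along all these motions, so the flight from a later point passes above an earlier point and meets the target at a smaller $r$.

We define the switching function
$$\phi=-\eta u\,\partial_u\Theta. \tag{11}$$
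Turning outwards at time $t$ gives the total time $t+\Theta$. By Eq. (10),
$$\frac{d(t+\Theta)}{d\sigma}=\begin{cases}2(1-\phi)/u&\text{on the inward leg},\\ (1-\phi)/u&\text{during the stay at }r=0.\end{cases} \tag{12}$$
Postponing the turn is thus advantageous exactly when $\phi>1$. To obtain the global optimum, we must show that $\phi$ cannot return above $1$.

Let us abbreviate
$$n=\eta/u,\qquad w=V'/u^2,\qquad j=-\eta'/\eta,\qquad k=j+2w.$$
These quantities are non-negative, with $n>0$, and $k>0$ for $r>0$. Differentiating $X_+\Theta=-1/u$ and using $[X_+,\partial_u]=-w\partial_u$, we find
$$X_+\phi=-R,\qquad R\equiv n(1-\phi)+k\phi,\qquad \phi\big|_{u=\gamma}=\tfrac12. \tag{13}$$
The boundary value follows from $X_-\Theta=0$ on $u=\gamma$.

Equation (13) can be written in the two forms
$$X_+\phi=(n-k)\phi-n,\qquad X_+(1-\phi)=(n-k)(1-\phi)+k.$$
The first, integrated backwards from the target, gives $\phi>0$. The second shows that a flight starting in
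$$\mathcal G=\{(r,u)\in\Omega:\ \phi\le1\}$$
has $\phi<1$ from then on. Therefore $R\ge0$ and $\phi\ge1/2$ in $\mathcal G$.

Next we consider $\chi=X_-\phi$. It vanishes on $u=\gamma$, where $\phi$ is constant. Direct differentiation gives
$$2\eta\,\partial_u\phi=\chi-R,\qquad [X_+,X_-]=-(j+w)\,2\eta\,\partial_u,$$
$$X_-n=n(j-n-w),\qquad X_-k=-j'-2V''/u^2-4w(n+w).$$
Hence $X_+\chi=-X_-R-(j+w)(\chi-R)$, that is,
$$\begin{aligned}X_+\chi={}&(n-k-j-w)\chi+(1-\phi)\,n(n+2w)\\&+\phi\left[k(j+w)+4w(n+w)+j'+2V''/u^2\right].\end{aligned} \tag{14}$$

For the van der Pol oscillator, $j=2r/(1-r^2)$ is increasing and $V''=1$. The inhomogeneous part of Eq. (14) is therefore positive along any flight that starts in $\mathcal G$. Since $\chi$ ends at zero, it is negative earlier. Thus both $X_-\phi$ and $\partial_u\phi$ are negative in $\mathcal G$, away from the target.

It follows that $\phi$ strictly decreases along an approach curve after it meets $\mathcal G$. By Eq. (12), the total time then strictly increases. The optimal turning point lies in $\Omega$ by S3, and it cannot have $\phi>1$. We have proved the following rule, for every $\mu>0$.

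**Switching rule.** *In the active region, the fastest protocol moves freely inwards with an empty battery, and rattles at the origin if it gets there. At the first instant at which $(r,u)\in\mathcal G$, it starts a free outward flight. This flight ends with an elastic bounce when its speed equals $\gamma(r)$.*

In particular, the fastest protocol is unique for $r_0\le1$. The set $\mathcal G$ does not depend on the initial state. It is obtained by integrating Eq. (13) backwards along the flights, until $\phi=1$ or $r=0$.

### D. Dissipative stage: Euler–Lagrange arcs

Now let $r_0>1$, and let $t_1$ be the time at which the inward leg lands or reaches $r=1$. We have $u>0$ on $(0,t_1]$, because $d(u^2/2)/d\sigma\ge V'-\mu hu$ is positive for small $u$. On each interval $[\epsilon,t_1]$, Eq. (5) with $\dot r=-s$ is therefore a smooth system with control $s/u\in[0,1]$.

The leg is time-optimal for one of three terminal conditions:

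1. $r=A$, if $r_0>A$.
2. $D\ge0$, if $1<r_f<A$.
3. $r=1$ and $Z\ge Z(t_1)$, if $r_f<1$.

Pontryagin's principle [13] provides momenta $(p,\Lambda)\ne0$, conjugate to $(-r,Z)$, such that $s$ maximises
$$H=ps-\mu\Lambda hs^2$$
over $[0,u]$, and the maximum is a non-negative constant. Transversality gives $\Lambda(t_1)\ge0$ in all cases. It also gives $\Lambda(t_1)=0$ in the first case, and $p=\mu h\gamma\Lambda$ at $t_1$ in the second.

Since $\partial_sH\ge0$ at a positive maximiser, the adjoint equation yields
$$-u^2\dot\Lambda=s\,\partial_sH=H-\mu\Lambda hs^2\ge0,$$
with equality whenever $s<u$. Thus $\Lambda$ is non-increasing and non-negative. If $H$ vanished, so would $\Lambda$ and then $p$. We can therefore normalise $H=1$, and obtain
$$s=\min\left\{u,\ (\mu\Lambda h)^{-1/2}\right\},\qquad \dot\Lambda=-\frac{1-\mu\Lambda hs^2}{u^2}. \tag{15}$$

The speed is thus continuous, and the motion is free on any interval with an empty battery. While the battery is charged, $\Lambda$ is constant and
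$$s\sqrt h=C. \tag{16}$$
This is the first integral of the Euler–Lagrange equation of Ref. [5]. The constant $C$ cannot decrease from one such arc to the next. In the second terminal case, the speed just before landing is $\gamma(r_f)/2$, which is the condition found in Ref. [5] for the total work.

*There are at most two Euler–Lagrange arcs.* To see this, insert Eq. (16) into Eq. (1). The charge is found to vary at the rate $sr[1-\Psi(1/h,C)]$, where
$$\Psi(z,C)=\mu C(1+z)^{-1/2}+C^2z^2$$
is convex in $z$ and increasing in $C$. Note that $z=1/h$ increases with time.

Suppose there were three arcs, with constants $C_1\le C_2\le C_3$. The second begins and ends with an empty battery, and the third begins with an empty battery. There would then be values $z<z'<z''$ with
$$\Psi(z,C_2)<1,\qquad \Psi(z',C_2)>1,\qquad \Psi(z'',C_2)\le\Psi(z'',C_3)<1.$$
This contradicts convexity.

*There are no such arcs if $r_0>A$ and $\mu h(r_0)T\le\ln2$.* Put $Y=\Lambda u^2$, so that $Y(T)=0$. As long as $\mu hY<1$, Eq. (15) gives $s=u$ and
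$$\dot Y=-1-\mu hY+2\Lambda V'u\ge-1-\mu h(r_0)Y.$$
Integrating backwards, we get $1+\mu h(r_0)Y\le e^{\mu h(r_0)(T-t)}<2$ for $t>0$. The condition $\mu hY<1$ therefore never fails.

### E. Minimum peak work

We begin with the start-up problem, $x_0=0$. By Sec. III C, $\mathcal G$ meets the axis $r=0$ in an interval with upper end $\gamma(0)$.

This interval stays away from $u=0$. On a flight from $(0,u_0)\in\mathcal G$ that lands at $a$, we have $u\le u_0+\mu r$ and $R\ge w$. Equation (13) then gives
$$\frac12\ge\int_0^aR\,dr\ge\int_0^a\frac{V'(r)\,dr}{(u_0+\mu r)^2}. \tag{17}$$
Since $u_0+\mu a\ge\gamma(a)\ge\gamma(1)>0$, the last integral diverges as $u_0\to0$.

A protocol starting below the interval has a first point in it, so the interval is closed. We write it as $[u_*,\gamma(0)]$. Let $t_*$ be the duration of the flight from $(0,u_*)$, and $a_*$ its landing point.

For $Z_0\le u_*^2/2$, the oscillator rattles with $Z=Z_0e^{2\mu t}$ until $u=u_*$. Hence $Z_0e^{2\mu T}$ equals the constant
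$$M(\mu)\equiv\tfrac12u_*^2e^{2\mu t_*}=\min_{(0,u)\in\Omega}\tfrac12u^2e^{2\mu\Theta(0,u)}. \tag{18}$$
The second equality expresses that no other release point is faster, however small $Z_0$ is. It implies $Z_0e^{2\mu T}\ge M$ for larger $Z_0$ too.

With $[y]_+=\max(y,0)$, Eq. (7) now gives, for $x_0=0$ and every $\mu>0$,
$$\boxed{\;B^{\min}\ge\left[M(\mu)\,e^{-2\mu t_f}-E_0\right]_+,\quad\text{with equality for all }t_f\ge t_*.\;} \tag{19}$$

Appendix B evaluates the constants in both limits. For $\mu\to0$,
$$M=2-c\mu+O(\mu^2),\qquad a_*\to a_0=\sqrt{\frac{5-\sqrt{17}}2}\simeq0.662, \tag{20}$$
where $c=\tfrac12a_0(4-a_0^2)^{3/2}-4\arcsin(a_0/2)\simeq0.876$. The threshold $t_*$ tends to $\arcsin(a_0/2)\simeq0.337$, a small fraction of a period. For $\mu\to\infty$,
$$M\sim12\sin^3(\pi/18)\,\mu^2,\qquad a_*\to2\sin(\pi/18)\simeq0.347. \tag{21}$$
The first expression in Eq. (21) is also a lower bound on $M$ for all $\mu$.

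For small damping, the exponential law extends to every initial state:
$$B^{\min}\to\left[2e^{-2\mu t_f}-E_0\right]_+\qquad(\mu\to0,\ \mu t_f>0\text{ fixed}). \tag{22}$$
The lower bound is Eq. (8), since $E_{\ell c}\to2$. For the upper bound, move freely to the origin, which takes a bounded time and changes $Z$ by $O(\mu)$, and then rattle.

We turn to exterior points, $r_0>A$. If $\mu h(r_0)t_f\le\ln2$, Sec. III D shows that an initial kick followed by free motion is optimal. Therefore
$$B^{\min}=\tfrac12\left[u_0^2-v_0^2\right]_+, \tag{23}$$
where $u_0\ge0$ is the least inward speed with which the free oscillator travels from $r_0$ to $A$ within the time $t_f$.

For arbitrary $t_f$, put $d=r_0-A$ and $\mathcal L=\int_A^{r_0}\sqrt h\,dr$. Until $r=A$ is reached, neither the kinetic nor the dissipated energy can exceed $Z_0-V(A)$. The speed must reach $d/t_f$, and the Cauchy–Schwarz inequality bounds the dissipation from below. Thus every synchronising force satisfies
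$$E_0+B\ge V(A)+\max\left\{\frac{d^2}{2t_f^2},\ \frac{\mu\mathcal L^2}{t_f}\right\}. \tag{24}$$
The last term is the minimum non-conservative work $\mu C^2t_f$ of Ref. [5], with $C=\mathcal L/t_f$. (The final formula in the arXiv version of that paper carries an additional factor $1/4$.)

Each term in Eq. (24) is sharp in its own regime. Motion at constant speed is affordable with
$$Z_0=V(r_0)+\frac{d^2}{2t_f^2}+\frac{\mu h(r_0)d^2}{t_f},$$
so $B^{\min}\sim d^2/(2t_f^2)$ as $t_f\to0$. The same holds for $r_0>2$ when $\mu\to0$ at fixed $t_f/\mu$. In that regime the non-conservative work of Ref. [5] stays finite, but the battery must grow as $\mu^{-2}$.

Along the arc (16) with $C=\mathcal L/t_f$, the initial energy required to pass through $r$ is $C^2/(2h)+V(r)+\mu C\int_r^{r_0}\sqrt h\,dr'$. This is largest at $r=A$ whenever $\mu C\ge A/\sqrt{A^2-1}$. Hence, for $r_0>2$,
$$B^{\min}\to\left[2+\frac{\mu\mathcal L^2}{t_f}-E_0\right]_+\qquad\left(\mu\to\infty,\ \ \frac{t_f}{\mu}<\frac{\sqrt3}2\mathcal L\ \text{ fixed}\right), \tag{25}$$
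with $\mathcal L$ evaluated at $A=2$. In this large damping regime, the $1/t_f$ law of Ref. [5] gives the true size of the battery.

### F. Jump of the landing point

For $1<r_0<A$, two strategies compete. The controller can save energy by moving inwards more slowly than the limit cycle, and land at $r_f>1$. Alternatively, it can collect energy in the active region, and land at $r_f<1$. We now show that they coexist at a critical charge, for every $\mu>0$, if
$$v_0=0,\qquad r_0>1,\qquad V(r_0)\le E_{\ell c}(1). \tag{26}$$
This range of $r_0$ is never empty, and it fills $(1,2)$ as $\mu\to0$.

Let $Z_0$ vary over $I=[V(r_0),E_{\ell c}(r_0))$, where $0<T<\infty$. The function $T$ is non-increasing and, by Appendix A, lower semicontinuous. It is therefore continuous from the right.

For continuity from the left, take $Z_0>V(r_0)$ and an initial piece of a fastest protocol, lying in $r>1$ and dissipating $Q>0$. Multiply its speed by $\lambda<1$. The initial energy needed is now at most $\lambda Z_0+(1-\lambda)V(r_0)$ for that piece, and $Z_0-(1-\lambda)Q$ for the rest. Both are smaller than $Z_0$, and the delay vanishes as $\lambda\to1$.

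Let $I_+$ and $I_-$ be the sets of energies for which some fastest protocol has $r_f>1$ and $r_f<1$, respectively. By S3, they cover $I$. They are closed in $I$, by S3, the continuity of $T$ and the compactness proved in Appendix A.

Neither set is empty. Landing at $r_f>1$ requires $Z_0>E_{\ell c}(1)$, so $V(r_0)\in I_-$. Near the upper end of $I$, the choice $s=-\dot r=\gamma/2$ gives $\dot D=\mu h\gamma^2/4>0$. Hence $T\to0$ and $r_f\to r_0$ there.

Since $I$ is connected, $I_+$ and $I_-$ intersect. At a common point there are two fastest protocols, which land on opposite sides of $r=1$. The minimum time is continuous, but the landing point cannot be chosen continuously. This resembles the first-order transition reported for the total work in Ref. [5]. That transition was found for initial points outside the cycle, whereas the present one occurs inside it.

## IV. Generalisation of the results

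### A. Liénard equation

Let $h$ and $V$ in Eq. (1) be smooth even functions, normalised by $h(0)=-1$ and $V(0)=0$. We consider two assumptions.

**L1.** For $x>0$, $h$ is strictly increasing and vanishes at $x=b$. Moreover, $V'>0$ there and $V\to\infty$.

**L2.** On $[0,b)$, $\ln(-h)$ is concave and $V$ is convex, with $V''(0)>0$.

Under L1, there is again a unique, symmetric, attracting limit cycle [14], with $A>b$. Sections III A, III B and III D use only L1, except for the count of two arcs. They therefore carry over, with $r=b$ in place of $r=1$. So do Eqs. (23) and (24), and the coexistence of two fastest protocols under condition (26).

Assumption L2 gives $j'\ge0$ and $V''\ge0$ in Eq. (14), and makes the integral in Eq. (17) diverge. Under L1 and L2, the switching rule, the uniqueness for $r_0\le b$ and the exact law (19) thus hold as well. The constant $M$ is still given by Eq. (18).

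### B. Inelastic bounces

Free synchronisation does not require lossless hardware. Assume L1, and allow only bounces $\dot x\to-q\dot x$ at chosen times, with a fixed restitution coefficient $0<q\le1$. Define
$$q_c=\inf_{0\le r<A}\frac{\gamma(r)}{\gamma_+(r)}<1. \tag{27}$$

*From any state inside the limit cycle, other than the equilibrium, one bounce achieves synchronisation if $q>q_c$. No finite number of bounces does so if $q\le q_c$.*

For $q>q_c$, choose $a$ with $q\gamma_+(a)>\gamma(a)$. The free trajectory approaches the cycle from inside, so a sufficiently late outward swing has $q|\dot x|>\gamma$ at $r=a$. The same swing has $q|\dot x|<\gamma$ at $r=0$. Equality holds somewhere in between, and a bounce there lands on the cycle.

For $q\le q_c$, a bounce turns an outward speed below $\gamma_+$ into an inward speed below $\gamma$. It also turns an inward speed below $\gamma$ into an outward speed below $\gamma_+$. The interior of the cycle is therefore invariant.

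## V. Conclusions and perspectives

The peak work is a cost of synchronisation that remains meaningful when the controller may exploit the active region. It obeys the speed limits (8) and (24) for all trajectories, and the sharp limit (19) for start-up from the origin. In the active region, the fastest protocol keeps all the energy in the oscillator and acts on it only through elastic bounces. The Euler–Lagrange arcs of Ref. [5] reappear in the dissipative region, exactly where the battery is charged.

For $|x_0|>1$ we have determined the form of the fastest protocols, but their junction points are not known in closed form in general. Nor have we shown that the jump of Sec. III F is unique. A further open problem is the least charge for a leaking battery. Leakage penalises saving but not rattling, so it should shift the balance between the two strategies.

## Appendix A: Existence and approximation of protocols

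Consider a sequence of protocols that start at $r_0$ and reach the target, with convergent initial energies and durations. We extend them to a common interval by setting $s=0$. Since $\dot Z\le2\mu Z$, the functions $Z_m$, $r_m$ and $s_m$ are uniformly bounded.

Along a subsequence, $r_m\to r$ and $Z_m\to Z$ uniformly, and $s_m^2$ converges weak-$*$ to a function that we call $s^2$. The equation for $Z$ and the bound $s^2\le2(Z-V)$ pass to the limit. So does $\dot r^2\le s^2$, by convexity. The target is closed, so the limit reaches it at the limiting time and landing point. This proves that $T$ is attained and is lower semicontinuous in $Z_0$.

Every synchronising force with peak work $B$ defines a protocol with $Z_0=E_0+B$. Conversely, take a protocol with $Z_0=E_0+B$, $B\ge0$, that reaches the target by time $t_f$. Extend it up to $t_f$ with $s=0$. By symmetry, we may assume $x_0\ge0$.

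Put $\lambda=(1+\dot r/s)/2$, with $\lambda=1/2$ where $s=0$. Define $v_m=s$ when the fractional part of $mt$ is smaller than $\lambda(t)$, and $v_m=-s$ otherwise. Then $v_m^2=s^2$, and $v_m\to\dot r$ weak-$*$. We make three modifications:

1. Set $v_m=v_0$ for $t<1/m$, and $v_m=-\gamma(r_f)$ for $t>t_f-1/m$.
2. Mollify on a scale below $1/m$, small enough for the change to tend to zero in $L^1$.
3. Add a vanishingly small multiple of a fixed interior bump function, so that $\int_0^{t_f}v_m\,dt=r_f-r_0$.

The function $u$ is continuous, with $|v_0|\le u(0)$ and $\gamma(r_f)\le u(t_f)$. Hence $|v_m|\le u+o(1)$ uniformly. The weak limits of $v_m$ and $v_m^2$ are unchanged.

The smooth path $x_m=x_0+\int_0^tv_m\,dt'$ starts at $(x_0,v_0)$, ends on the limit cycle, and converges uniformly to $r$. Equation (1) defines its force, and Eq. (2) gives, uniformly in $t$,
$$W_m(t)\le\tfrac12u^2+V(r)-E_0+(Z_0-Z)+o(1)=B+o(1).$$
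This proves Eq. (7).

## Appendix B: The prefactor of the speed limit

For small $\mu$, we label the flights from the axis by their landing point $a\in[0,1)$. On them, $u$ and $\gamma$ both equal $\sqrt{4-r^2}+O(\mu)$, uniformly. The Lindstedt expansion of the cycle [15] reads
$$x=2\cos\omega t+\frac\mu4(3\sin\omega t-\sin3\omega t)+O(\mu^2),\qquad \omega=1+O(\mu^2),$$
and gives $E_{\ell c}(0)=2+O(\mu^2)$. The initial energy of the flight is thus
$$Z=E_{\ell c}(0)-\int_0^a\eta\,(u+\gamma)\,dr=2-\frac\mu2a(4-a^2)^{3/2}+O(\mu^2).$$
Its duration is $\Theta=\arcsin(a/2)+O(\mu)$, so
$$Ze^{2\mu\Theta}=2-\mu\left[\tfrac12a(4-a^2)^{3/2}-4\arcsin(a/2)\right]+O(\mu^2).$$
The bracket has a unique maximum on $[0,1]$, located at $(1-a^2)(4-a^2)=2$. This proves Eq. (20).

For general $\mu$, put $\zeta(r)=r-r^3/3$. Equation (4) reads $\gamma'=-\mu\zeta'-r/\gamma$. It also implies $\gamma^2\ge1-r^2$ and $\gamma(1)<A$. Integrating from $r$ to $1$, we obtain
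$$0\le\gamma(r)-\mu\left[\tfrac23-\zeta(r)\right]\le A+1,\qquad0\le r\le1. \tag{B1}$$

A flight from $(0,\mu y)$ obeys $u'=\mu\zeta'-r/u$, so $u\le\mu(y+\zeta)$. For $0<y\le2/3$, it cannot land before the point $\alpha(y)\in[0,1]$ defined by $\zeta(\alpha)=1/3-y/2$. Hence
$$Ze^{2\mu\Theta}\ge\tfrac12\mu^2e^{2f(y)}, \tag{B2}$$
where
$$f(y)=\ln y+\int_0^\alpha\frac{dr}{y+\zeta}=\ln\left(\frac13+\frac y2\right)+\int_0^\alpha\frac{r^2\,dr}{y+\zeta}.$$

The largest value of $\alpha$ is the root $\alpha_0=2\sin(\pi/18)<0.35$ of $3\alpha-\alpha^3=1$. Therefore
$$f'(y)=\frac{1-2\alpha^2}{(2/3+y)(1-\alpha^2)}-\int_0^\alpha\frac{r^2\,dr}{(y+\zeta)^2}>0.64-0.39>0.$$
Moreover, $f(0^+)=-\ln3-\tfrac32\ln(1-\alpha_0^2/3)$, which gives $e^{2f(0^+)}=3\alpha_0^3$. Flights with $y>2/3$ already have $Z>\tfrac12\mu^2e^{2f(2/3)}$. For all $\mu$, we conclude that
$$M\ge\tfrac32\alpha_0^3\mu^2=12\sin^3(\pi/18)\,\mu^2.$$

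For $\mu>3$, a flight cannot reach the line $u=\mu r/2$ while $r\le1/2$, because $u'>\mu/2$ on that line. It follows that $u\ge\mu(y+\zeta)-1/\mu$ for $r\le1/2$. Together with Eq. (B1), this shows that the landing point is $\alpha(y)+O(1/\mu)$, uniformly in $y$. It also shows that Eq. (B2) is an asymptotic equality for each fixed $y\in(0,2/3)$.

Letting $\mu\to\infty$ and then $y\to0$ yields $M\sim\tfrac32\alpha_0^3\mu^2$. Since $f$ is strictly increasing, the minimiser satisfies $u_*/\mu\to0$, and so $a_*\to\alpha_0$. This proves Eq. (21).
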